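\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pfp}{p_{\mathit{FP}}}
\newcommand{\lmax}{\ell_{2,\max}}

\title{A Short Proof of the Truncation Error Bound for\\
Fixed-Point Emulation of Grover's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-point emulator of a quantum algorithm discards low-order bits as it
runs, and its designer needs to know how far this moves the output. For
Grover's algorithm with $n$ qubits, $f>n$ fractional bits and few solutions,
Choi, Lee, Choi and Lee derived the bound $O(2^{n-f})$ on the $\ell_2$ distance
between the ideal and emulated measurement probabilities. We prove this bound
in a few lines, in the same overflow-free arithmetic model. Each truncation of
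the state subtracts a small multiple of the initial state, so the final
amplitude error is a linear combination of ideal Grover iterates, all of which
are unit vectors. This gives $\ell_2\le 9\cdot2^{n-f}$ for every $f\ge n\ge1$
and every nonempty solution set, and the same bound for the larger $\ell_1$
distance. The proof needs no two-value representation, coupled recurrences,
rotation angles or approximations. As corollaries, we recover the earlier
estimates for individual amplitudes and probabilities and give a number of
fractional bits that is sufficient for a prescribed accuracy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum algorithms are often tested on \emph{emulators}, which store the state
vector in classical memory and update it by ordinary arithmetic. Hardware
emulators commonly use \emph{fixed-point} numbers. Every fractional bit must
then be paid for once per amplitude, while every bit left out causes
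\emph{truncation errors} that persist through the rest of the computation. An
error bound tells the designer how to settle this trade-off.

Choi, Lee, Choi and Lee~\cite{Choi} studied the question for \emph{Grover's
algorithm}~\cite{Grover}, using a model that they call the \textbf{FP-Grover}
emulator. Their main result~\cite[Eq.~(54)]{Choi} is that, with $n$ qubits,
$f>n$ fractional bits and $n_s\ll2^n$ solutions, the emulated measurement
probabilities lie within $\ell_2$ distance $O(2^{n-f})$ of the ideal ones.
Their derivation follows the solution and nonsolution amplitudes separately
through a pair of coupled error recurrences. It is the only derivation of this
result that we know of.

General tools for such problems are older. Bernstein and Vazirani~\cite{BV}
showed that small errors in a unitary computation accumulate slowly, and that
nearby unit vectors have nearby measurement distributions. The \emph{hybrid
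argument} of Bennett et al.~\cite[proof of Theorem~3.3]{BBBV} writes the final
error as a sum of local errors, each carried forward by the remaining
unitaries. Betelu~\cite[Eqs.~(14) and~(20)]{Betelu} applied the same principle
to low-precision simulation in a logarithmic number format, and Klamroth et
al.~\cite{Klamroth} bounded the rounding errors of floating-point simulators.

Our proof uses this standard expansion, and we claim no new general technique.
The observation we add is that, for FP-Grover, its terms are already known.
An iteration truncates just one number and adds it to every amplitude, so the
local error is a multiple of the uniform superposition. That is the state from
which the algorithm starts. Each truncation therefore launches a small copy of
the ideal computation, and the final error is the sum of these copies.

Within the overflow-free model of~\cite{Choi}, and for any nonempty solution
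set, we obtain the following.
\begin{enumerate}
\item \textbf{Short Proof}: For $f\ge n\ge1$, the $\ell_2$ error, and even the
$\ell_1$ error, is at most $9\cdot2^{n-f}$ (Theorem~\ref{thm:main}). The
assumptions that $n$ is large and $n_s$ is small are not needed.
\item \textbf{Individual Errors}: If also $n_s\le2^{n-1}$, the four estimates
of~\cite{Choi} for solution and nonsolution states follow with explicit
constants (Corollary~\ref{cor:entries}).
\item \textbf{Guaranteed Precision}: For $n\ge8$ and an error target
$0<\lmax\le1/4$, any $f\ge n-\log_2\lmax+1$ meets the target
(Corollary~\ref{cor:bits}).
\end{enumerate}

Section~\ref{sec:prelim} defines the algorithm and the emulator.
Section~\ref{sec:analysis} proves the error bounds and compares the argument
with the earlier one. Section~\ref{sec:design} turns to the published
measurements and the choice of precision, and Section~\ref{sec:conclusion}
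concludes.

\section{The FP-Grover Model: A Preliminary}
\label{sec:prelim}

Throughout, $n\ge1$, vectors lie in $\mathbb{R}^{2^n}$, $v[m]$ is the $m$th
entry of $v$, $\|v\|$ is its Euclidean norm, and $\one$ is the all-ones vector.

\subsection{Ideal Grover Iteration}

Let $S\subseteq\{0,\dots,2^n-1\}$ be a set of $n_s\ge1$ solutions, and let the
\emph{oracle} $Z$ negate the entries indexed by $S$. The algorithm starts from
the unit vector $\psi_0=2^{-n/2}\one$ and repeatedly applies the \emph{Grover
operator} $G=(2\psi_0\psi_0^{T}-I)Z$, that is,
\begin{equation}
\label{eq:G}
Gv=\sigma(v)\,\one-Zv,
\qquad\text{where}\quad
\sigma(v)=2^{-n+1}\sum_{h}(Zv)[h].
\end{equation}
Both factors of $G$ are orthogonal, so every \emph{ideal state}
$\psi_l=G^l\psi_0$ is a unit vector. The number of iterations $k$ is the
integer nearest to $\frac{\pi}{4}\sqrt{2^n/n_s}$. Since $2^{n/2}\ge\sqrt2$,
\begin{equation}
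\label{eq:k}
k+1\;\le\;\tfrac{\pi}{4}\,2^{n/2}+\tfrac32\;\le\;2\cdot2^{n/2}.
\end{equation}
The ideal measurement probabilities are $p[m]=\psi_k[m]^2$.

\subsection{Fixed-Point Iteration and Error Metrics}

Truncation to $f$ fractional bits is the map $T(r)=2^{-f}\lfloor2^fr\rfloor$,
which satisfies $0\le r-T(r)<2^{-f}$ for every real $r$. As in~\cite{Choi}, the
integer part is taken wide enough to avoid overflow, so sums and sign changes
are exact. The emulator truncates the initial amplitude, the scaled sum
$\sigma$ in each iteration, and the final squares:
\begin{equation}
\label{eq:model}
x_0=T(2^{-n/2})\,\one,
\qquad
x_l=T\bigl(\sigma(x_{l-1})\bigr)\,\one-Zx_{l-1},
\qquad
\pfp[m]=T\bigl(x_k[m]^2\bigr).
\end{equation}
These are Eqs.~(40), (38) and~(46) of~\cite{Choi}, where $x_l$ is written
$\lvert\psi_{l,FP}\rangle$.\footnote{Algorithm~1 of~\cite{Choi} prints a shift
by $n+1$ bits. We follow the text and equations of that paper, which use the
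shift by $n-1$ bits that $G$ requires.} The output $\pfp$ is not renormalized.
We measure its error by
\[
\ell_2=\|p-\pfp\|
\qquad\text{and}\qquad
\ell_1=\sum_m\bigl|p[m]-\pfp[m]\bigr|,
\]
and we recall that $\ell_2\le\ell_1$.

\section{Theoretical Analysis of Truncation Errors through Ideal Grover States}
\label{sec:analysis}

\subsection{Error Bound for the Measurement Probabilities}

\begin{theorem}
\label{thm:main}
For all integers $f\ge n\ge1$ and every nonempty solution set, the emulator in
Eq.~\eqref{eq:model} satisfies
\[
\ell_2\;\le\;\ell_1\;\le\;9\cdot2^{\,n-f}.
\]
\end{theorem}

\begin{proof}
Put $t=2^{n-f}\le1$.

\smallskip\noindent\textbf{State Error.}
Compare Eq.~\eqref{eq:model} with Eq.~\eqref{eq:G}. Each truncation of the
state lowers all amplitudes by the same number in $[0,2^{-f})$. Since
$\one=2^{n/2}\psi_0$, this says that
\[
x_0=\psi_0-\rho_0\psi_0,
\qquad
x_l=Gx_{l-1}-\rho_l\psi_0,
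\qquad\text{with}\quad 0\le\rho_0,\dots,\rho_k<2^{n/2-f}.
\]
The remaining $k-l$ applications of $G$ turn $\rho_l\psi_0$ into
$\rho_l\psi_{k-l}$, so
\begin{equation}
\label{eq:identity}
\epsilon\;:=\;\psi_k-x_k\;=\;\sum_{l=0}^{k}\rho_l\,\psi_{k-l}.
\end{equation}
The ideal states are unit vectors, so Eq.~\eqref{eq:k} gives
$\|\epsilon\|\le\sum_l\rho_l\le(k+1)\,2^{n/2-f}\le2t$.

\smallskip\noindent\textbf{Probability Error.}
Squaring $x_k[m]=\psi_k[m]-\epsilon[m]$ and truncating the result gives
\begin{equation}
\label{eq:square}
\bigl|p[m]-\pfp[m]\bigr|
\;\le\;2\,\bigl|\psi_k[m]\,\epsilon[m]\bigr|+\epsilon[m]^2+2^{-f}.
\end{equation}
Sum over the $2^n$ values of $m$. By the Cauchy--Schwarz inequality,
\[
\ell_1\;\le\;2\|\epsilon\|+\|\epsilon\|^2+t\;\le\;4t+4t^2+t\;\le\;9t.
\qedhere
\]
\end{proof}

This completes the proof of the main result of~\cite{Choi}. Nothing below is
needed for it. We keep the notation $t$, $\rho_l$ and $\epsilon$.

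\subsection{Errors of Solution and Nonsolution States}

On the way to their bound, Choi et al.\ estimate the errors of single
amplitudes and probabilities. Equation~\eqref{eq:identity} yields these too,
because it transfers any bound on the ideal states to the error.

\begin{corollary}
\label{cor:entries}
Under the hypotheses of Theorem~\ref{thm:main}, let $d=n_s$ if $m\in S$ and
$d=2^n-n_s$ otherwise. Then
\[
|\epsilon[m]|\le\frac{2\cdot2^{n-f}}{\sqrt d},
\qquad
\bigl|p[m]-\pfp[m]\bigr|\le\frac{8\cdot2^{n-f}}{d}+2^{-f}.
\]
\end{corollary}

\begin{proof}
Swapping two solutions, or two nonsolutions, fixes $\psi_0$ and commutes with
$G$. Hence the unit vector $\psi_l$ has at least $d$ entries equal to
$\psi_l[m]$, and $|\psi_l[m]|\le d^{-1/2}$. Insert this in
Eq.~\eqref{eq:identity} and then in Eq.~\eqref{eq:square}, using
$\sum_l\rho_l\le2t$ and $t\le1$.
\end{proof}

When $n_s\le2^{n-1}$, we have $d\ge1$ for solutions and $d\ge2^{n-1}$ for
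nonsolutions. Table~\ref{tab:entries} lists the resulting bounds, which are
explicit forms of Eqs.~(42), (43), (51) and~(52) of~\cite{Choi}.

\begin{table}[ht]
\centering
\caption{Upper bounds on individual errors for $f\ge n$ and
$1\le n_s\le2^{n-1}$.}
\label{tab:entries}
\smallskip
\begin{tabular}{lcc}
\toprule
Basis state & Amplitude error & Probability error\\
\midrule
Solution & $2\cdot2^{n-f}$ & $9\cdot2^{n-f}$\\
Nonsolution & $2\sqrt2\cdot2^{n/2-f}$ & $17\cdot2^{-f}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with the Earlier Derivation}

The argument in~\cite[Section~3]{Choi} has five stages:
\begin{enumerate}
\item an induction showing that the state takes two amplitude values;
\item a derivation of coupled recurrences for these values and their errors;
\item a decoupling that replaces $2^{-n+1}n_s$ by zero, followed by two nested
summations;
\item an estimate of the final nonsolution amplitude, which replaces the
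emulated value by the ideal one and uses the residual rotation angle;
\item separate estimates of the two probability errors, which are then
recombined.
\end{enumerate}
Equation~\eqref{eq:identity} replaces the first three stages, and it solves the
error recurrences exactly in terms of the discarded remainders. One use of
Cauchy--Schwarz replaces the last two. The approximations in stages~3 and~4,
whose effects are not bounded in~\cite{Choi}, never arise. In particular, our
proof does not use the fact that Grover's algorithm finds a solution: the
iteration count enters only through Eq.~\eqref{eq:k}.

\section{Reported Measurements and Precision Design for FP-Grover Emulation}
\label{sec:design}

\subsection{Comparison with the Reported Errors}

We ran no new experiments. Table~2 of~\cite{Choi} reports $\ell_2$ for $n_s=1$,
$n=8,12,16$ and $f=16,20,\dots,40$. Dividing its entries by $2^{n-f}$ gives
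ratios between $0.21$ and $0.55$, consistent with Theorem~\ref{thm:main}.

From one of these measurements, Choi et al.\ fit the constant $2^{-1.03}$ and
propose the precision
\begin{equation}
\label{eq:fitted}
f=\bigl\lceil n-\log_2\lmax-1.03\bigr\rceil
\end{equation}
for an error target $\lmax$. This rule is empirical, and it can narrowly miss
the target. For $n=16$ and $\lmax=5\times10^{-7}$ it selects $f=36$, for which
the same table reports $\ell_2=5.243\times10^{-7}$.

\subsection{A Sufficient Number of Fractional Bits}

Because our constants are explicit, they give a rule that needs no fitting.

\begin{corollary}
\label{cor:bits}
For every nonempty solution set, the emulator in Eq.~\eqref{eq:model} satisfies
$\ell_2\le\lmax$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n\ge1$, $0<\lmax\le1$ and $f\ge n-\log_2\lmax+\log_29$;
\item[(b)] $n\ge8$, $0<\lmax\le1/4$ and $f\ge n-\log_2\lmax+1$.
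\end{enumerate}
\end{corollary}

\begin{proof}
Case (a) is immediate from Theorem~\ref{thm:main}. In case (b) we have
$t\le\lmax/2\le1/8$ and $2^{n/2}\ge16$. The first inequality in
Eq.~\eqref{eq:k} then gives
$\|\epsilon\|\le(\frac{\pi}{4}+\frac{3}{32})\,t\le0.88\,t$. As $m$ varies, the
first two terms on the right of Eq.~\eqref{eq:square} form a nonnegative vector
whose sum, and hence whose Euclidean norm, is at most
$2\|\epsilon\|+\|\epsilon\|^2$. The last term forms a vector of norm
$2^{n/2-f}\le t/16$. Therefore
\[
\ell_2\;\le\;\Bigl(1.76+\frac{0.88^2}{8}+\frac1{16}\Bigr)\,t
\;<\;2t\;\le\;\lmax.
\qedhere
\]
\end{proof}

\paragraph*{Cost of the Guarantee.}
The least integer $f$ allowed by case (b) exceeds the value in
Eq.~\eqref{eq:fitted} by two or three bits. The difference is two bits for all
nine settings in Table~3 of~\cite{Choi}. We do not claim that this precision is
minimal.

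\section{Conclusion}
\label{sec:conclusion}

The amplitude error of the FP-Grover emulator is a linear combination of
$O(2^{n/2})$ ideal Grover states, each with a coefficient between $0$ and
$2^{n/2-f}$. For $f\ge n$, and in the absence of overflow, this identity and
the Cauchy--Schwarz inequality prove the $O(2^{n-f})$ bound of Choi et al.\ with
an explicit constant and for every nonempty solution set. The same identity
controls the individual amplitudes and probabilities, and it gives emulator
designers a precision that is guaranteed to meet their error target.

\end{document}
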